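\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\xX}{\mathcal{X}}

\title{A Short Proof of the Frequentist Regret Bound\\ behind Information Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized bandit policy controls its regret and its information gain only in conditional expectation. \citet{KK18} showed that the ratio formed from these expectations nevertheless bounds the realized regret, with high probability and at all times simultaneously. Their proof combines Freedman's inequality, peeling, a union bound over time and the method of mixtures. We give a self-contained proof of both parts of their theorem, with smaller constants, from a single product supermartingale. The main step is to divide each information gain by the information collected so far, including the current round. The resulting factors are bounded and their product telescopes, so the gains need no uniform bound.
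\end{abstract}

\section{Introduction}
A learner in a stochastic bandit problem pays for information with regret. Information Directed Sampling (IDS) makes the price explicit: it draws each action from a distribution that minimizes an estimate of the squared expected regret per unit of expected information. If this price is low and the total information is limited, the Cauchy--Schwarz inequality suggests that the regret is small.

For a randomized policy, \emph{two comparisons} are needed to turn this into a high-probability statement. First, the realized regret must be bounded by its accumulated conditional means. Second, the accumulated conditional means of the information gain must be bounded by the maximum information gain $\gamma_T$. The second comparison is the harder one, because it has to hold for all $T$ at once, while a single gain may be as large as $\gamma_T$, which grows with $T$. In this note we obtain both comparisons by substitution into one elementary inequality.

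\subsection{Related Work}
IDS and the Cauchy--Schwarz argument are due to \citet{RV14}, who work in the Bayesian setting. The result we prove is Theorem~1 of \citet{KK18}. For the first comparison, they apply Freedman's inequality with peeling over the variance and a union bound over $T$. For the second, they develop an anytime inequality from an exponential bound of \citet{FGL15} and a truncated Gaussian mixture, control the variances by the Bhatia--Davis inequality, and solve the resulting implicit bound. \citet{KLK20} give a fixed-horizon variant with an unspecified constant for linear partial monitoring. \citet{KLK23} have a very short argument, but for the expected regret.

For increments in a \emph{fixed} range, comparisons between a sum and its conditional means are classical \citep{Fre73}. A convenient modern form is the multiplicative Freedman inequality in \citet[Appendix~A.1.3]{FR23}. Applying it twice is the shortest earlier route we know to the bounded case of the theorem, up to constants. That route still passes through Freedman's inequality and a variance estimate. For the general case it needs a further device, such as a union bound over dyadic ranges of $\gamma_T$.

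Our tools are also classical. Lemma~\ref{lem:product} is the inequality of \citet{Vil39} for a product, and is a weak form of the martingale Chernoff bound; see \citet{HRMS20} and \citet{FR23}. Normalizing increments by their running sum is an old idea; compare the treatment of the conditional Borel--Cantelli lemma by \citet{Che78}. The telescoping sum we use is the scalar case of the log-determinant identity behind the elliptical potential lemma \citep{APS11}. What we add is the choice of factors for which these tools give the whole theorem directly.

\subsection{Contributions}
\begin{itemize}
\item We prove both parts of the regret bound for randomized policies (Theorem~\ref{thm:main}). The only probabilistic theorem we assume is optional stopping at a bounded time. There are no variance estimates, mixtures or implicit inequalities, and no union bounds over times or scales.
\item Bounded and unbounded information gains are handled by the same inequality, \eqref{eq:normalized} below, with two choices of a normalizer. The argument includes the range $\gamma_T<1$, which lies outside the hypothesis $b_T\ge1$ of the lemma used in the original proof.
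\item The proof gives the sharper bound \eqref{eq:sharp}, whose additive term does not depend on $T$.
\end{itemize}

\section{Problem Statement}
We use the setting of \citet{KK18}. The reward function $f$ is continuous on a compact metric space $\xX$ of actions. In round $t$, a policy draws $x_t$ from a distribution $\pi_t$ determined by the history, and receives an observation $y_t$. Nothing is required of the observation noise. We write $\fF_t=\sigma(x_1,y_1,\dots,x_t,y_t)$ and $\EE_t[\,\cdot\,]=\EE[\,\cdot\mid\fF_{t-1}]$. The gaps, their range and the regret are
\[
\Delta_t=\max_{\xX}f-f(x_t),\qquad S=\max_{\xX}f-\min_{\xX}f,\qquad R_T=\sum_{t=1}^T\Delta_t .
\]
Each round also yields an \emph{information gain} $I_t=I_t(x_t)\in[0,\infty)$, which is a function of the history and the action. We set $G_0=0$ and
\[
G_T=\sum_{t=1}^T I_t,\qquad M_T=\sum_{t=1}^T\EE_t[I_t],\qquad \gamma_T=\operatorname{ess\,sup}G_T .
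\]
Thus the \emph{maximum information gain} $\gamma_T$ is deterministic, and almost surely $G_t\le\gamma_T$ whenever $t\le T$. The \emph{regret-information ratio} of the policy is
\[
\Psi_t=\frac{\EE_t[\Delta_t]^2}{\EE_t[I_t]} .
\]
Our conventions are $0/0=0$, $u/0=\infty$ for $u>0$, and $0\log0=0$. A regret bound that involves an infinite $\Psi_t$ or $\gamma_T$ is read as $+\infty$.

\begin{example}[Waiting for one unit of information]\label{ex:wait}
This variant of Example~2 of \citet{KK18} shows that $M_T$ can far exceed $\gamma_T$. Let the actions be independent Bernoulli variables with mean $p>0$, and let $I_t=x_t\prod_{s<t}(1-x_s)$. Then $\gamma_T=1$, but $M_T=pT$ with probability at least $(1-p)^T$. For $p=u/T$, this lower bound tends to $e^{-u}$ as $T\to\infty$. So a general bound on $M_T$ in terms of $\gamma_T$, with failure probability $e^{-L}$, must be at least $L$ when $\gamma_T=1$.
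\end{example}

\section{A Regret Bound from a Product Supermartingale}
We state the theorem with its original constants.

\begin{theorem}[\citealp{KK18}, Theorem 1]\label{thm:main}
Fix a policy and $\delta\in(0,1)$. With probability at least $1-\delta$, every $T\ge1$ satisfies
\begin{align*}
R_T\le{}&\frac54\sqrt{\sum_{t=1}^T\Psi_t\,\Big(2\gamma_T+4\gamma_T\log\frac2\delta+8\gamma_T\log(4\gamma_T)+1\Big)}\\
&+4S\log\Big(\frac{8\pi^2T^2}{3\delta}(\log T+1)\Big).
\end{align*}
Under the additional hypothesis that $I_t\le1$ for all $t$, with probability at least $1-\delta$ every $T\ge1$ satisfies
\[
R_T\le\frac54\sqrt{\sum_{t=1}^T\Psi_t\,\Big(2\gamma_T+4\log\frac2\delta+8\log4+1\Big)}
+4S\log\Big(\frac{8\pi^2T^2}{3\delta}(\log T+1)\Big).
\]
\end{theorem}

From here on, $L=\log(2/\delta)$. We show that, with probability at least $1-\delta$ and for all $T\ge1$,
\begin{equation}\label{eq:sharp}
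R_T\le\frac54\sqrt{B_T\sum_{t=1}^T\Psi_t}+\frac52SL,
\qquad
B_T=\begin{cases}
3\gamma_TL+\gamma_T\log(4\gamma_T)+\frac14&\text{in general,}\\[2pt]
2\gamma_T+2L&\text{if all }I_t\le1.
\end{cases}
\end{equation}
All of the concentration comes from the following fact, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Ville's inequality for products]\label{lem:product}
Let $(Y_t)_{t\ge1}$ be an adapted process with values in $(0,2]$, and let $L>0$. With probability at least $1-e^{-L}$,
\[
\sum_{t=1}^T\log Y_t\le\sum_{t=1}^T\EE_t[Y_t-1]+L\qquad\text{for all }T\ge1.
\]
\end{lemma}

We describe how it is used here, and give the complete argument in Appendix~\ref{app:proof}. For the regret we take $Y_t=1+\Delta_t/(2S)$, and for bounded gains we take $Y_t=1/(1+I_t)$. For arbitrary gains we fix $c>0$ and take
\[
Y_t=\frac{c+G_{t-1}}{c+G_t}=1-\frac{I_t}{c+G_t}.
\]
The first expression shows that the product of the $Y_t$ up to time $T$ is $c/(c+G_T)$, so it cannot fall below $c/(c+\gamma_T)$. The second shows that in each round $t\le T$, the product loses in conditional expectation at least a fraction $\EE_t[I_t]/(c+\gamma_T)$ of its value. By the lemma, these fractions are unlikely to add up to more than $\log(1+\gamma_T/c)+L$. Since $\gamma_T$ plays no part in the definition of $Y_t$, one event serves for every horizon.

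\section{Conclusion and Future Work}
The regret bound for randomized policies follows from two applications of Lemma~\ref{lem:product} and Cauchy--Schwarz. The proof uses only that $\Delta_t\in[0,S]$ and $I_t\ge0$ are adapted, so it applies unchanged to other feedback models. We have aimed for brevity, and do not claim that the term $\gamma_T\log\gamma_T$ in the general bound is optimal. It would be interesting to find an equally direct choice of factors that reduces it.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Chen(1978)]{Che78}
L.~H.~Y. Chen. A short note on the conditional Borel--Cantelli lemma. \emph{Annals of Probability}, 6(4):699--700, 1978.

\bibitem[Fan et~al.(2015)]{FGL15}
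X.~Fan, I.~Grama and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 20, 2015.

\bibitem[Foster and Rakhlin(2023)]{FR23}
D.~J. Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

\bibitem[Freedman(1973)]{Fre73}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.

\bibitem[Howard et~al.(2020)]{HRMS20}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys}, 17:257--317, 2020.

\bibitem[Kirschner and Krause(2018)]{KK18}
J.~Kirschner and A.~Krause. Information directed sampling and bandits with heteroscedastic noise. In \emph{Conference on Learning Theory}, 2018. arXiv:1801.09667.

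\bibitem[Kirschner et~al.(2020)]{KLK20}
J.~Kirschner, T.~Lattimore and A.~Krause. Information directed sampling for linear partial monitoring. In \emph{Conference on Learning Theory}, 2020. arXiv:2002.11182.

\bibitem[Kirschner et~al.(2023)]{KLK23}
J.~Kirschner, T.~Lattimore and A.~Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2302.03683.

\bibitem[Russo and Van~Roy(2014)]{RV14}
D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Ville(1939)]{Vil39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix

\section{A Concentration Inequality for Products}\label{app:lemma}
\begin{proof}[Proof of Lemma~\ref{lem:product}]
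Put $Z_0=1$ and $Z_T=\prod_{t=1}^TY_t\,e^{1-\EE_t[Y_t]}$. Each $Z_T$ is positive and bounded, and $ue^{1-u}\le1$ gives $\EE_t[Z_t]\le Z_{t-1}$. Let $\tau$ be the first time at which $Z$ exceeds $e^L$. By optional stopping, $e^L\,\PP[\tau\le n]\le\EE[Z_{\tau\wedge n}]\le1$ for every $n$, so $\PP[\tau<\infty]\le e^{-L}$. On the event $\tau=\infty$ we have $\log Z_T\le L$ for all $T$, which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We may assume $S>0$, since otherwise the regret is zero. We need only consider those $T$ for which $\gamma_T$ and $\Psi_1,\dots,\Psi_T$ are finite. Recall that $e^{-L}=\delta/2$.

\paragraph{Step 1) Comparing the regret with its conditional means.}
Apply Lemma~\ref{lem:product} to $Y_t=1+\Delta_t/(2S)$. By concavity, $\log(1+u/2)\ge u\log(3/2)\ge2u/5$ for $u\in[0,1]$, so $\log Y_t\ge2\Delta_t/(5S)$. Multiplying by $5S/2$, we find that with probability at least $1-\delta/2$, for all $T$,
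\begin{equation}\label{eq:regret}
R_T\le\frac54\sum_{t=1}^T\EE_t[\Delta_t]+\frac52SL .
\end{equation}

\paragraph{Step 2) Introducing the ratio.}
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_{t=1}^T\EE_t[\Delta_t]=\sum_{t=1}^T\sqrt{\Psi_t\,\EE_t[I_t]}\le\sqrt{M_T\sum_{t=1}^T\Psi_t}\,.
\end{equation}

\paragraph{Step 3) Normalizing the information gain.}
For a positive predictable process $(a_t)$, apply Lemma~\ref{lem:product} to $Y_t=a_t/(a_t+I_t)$. With probability at least $1-\delta/2$, for all $T$,
\begin{equation}\label{eq:normalized}
\sum_{t=1}^T\EE_t\Big[\frac{I_t}{a_t+I_t}\Big]\le\sum_{t=1}^T\log\frac{a_t+I_t}{a_t}+L .
\end{equation}
If all $I_t\le1$, take $a_t=1$. The left side is at least $M_T/2$ and the right side is at most $G_T+L$. Hence $M_T\le2\gamma_T+2L$.

In general, take $a_t=c+G_{t-1}$ with $c=\delta^2/8$. For $t\le T$, the denominator $a_t+I_t=c+G_t$ is almost surely at most the constant $c+\gamma_T$, so the left side is at least $M_T/(c+\gamma_T)$. The sum on the right telescopes to $\log((c+G_T)/c)$. Hence
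\begin{align*}
M_T&\le(c+\gamma_T)\Big(L+\log\frac{c+\gamma_T}{c}\Big)\\
&\le c\,(L+\log2)+\gamma_T\Big(L+\log\frac{2\gamma_T}{c}\Big)
\;\le\;\frac14+3\gamma_TL+\gamma_T\log(4\gamma_T).
\end{align*}
The second inequality is convexity of $u\mapsto u\,(L+\log(u/c))$ at the midpoint of $2c$ and $2\gamma_T$. The third uses $2/c=4e^{2L}$ and $L+\log2=\log(4/\delta)\le2/\delta$. In either case we have shown $M_T\le B_T$.

\paragraph{Step 4) Collecting the bounds.}
In each of the two cases, the events of Steps 1 and 3 hold together with probability at least $1-\delta$. On their intersection, \eqref{eq:regret}, \eqref{eq:cs} and $M_T\le B_T$ give \eqref{eq:sharp} for all $T$.

It remains to compare constants. The additive term $\frac52SL$ is at most the one in the theorem, since $8\pi^2/3\ge2$. In the bounded case, $B_T\le2\gamma_T+4L+8\log4+1$. In the general case, $u\log u\ge-1/e$ with $u=4\gamma_T$ gives
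\begin{align*}
\big(2\gamma_T+4\gamma_TL+8\gamma_T\log(4\gamma_T)+1\big)-B_T
&=(2+L)\gamma_T+7\gamma_T\log(4\gamma_T)+\frac34\\
&\ge\frac34-\frac{7}{4e}>0 .
\end{align*}
Both parts of Theorem~\ref{thm:main} follow. \qed

\end{document}
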